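\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{On the number of inducing points in sparse variational Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse variational inference replaces the posterior of a Gaussian process, given $N$ observations, by a distribution described by $M$ inducing points. For Mat\'ern kernels, Burt, Rasmussen and van der Wilk left a polynomial gap between the values of $M$ that are necessary and sufficient for a small Kullback--Leibler divergence. We close this gap by finding the smallest attainable divergence up to constant factors. Let $\nu$ be the smoothness of the kernel, $k$ the dimension of the input distribution, and $p=1+2\nu/k$. For $N^{1/p}\le M\le(1-\varepsilon)N$, the divergence has order $NM^{1-p}$ for noisy responses generated by the model, $N^{1+1/p}M^{-p}$ for the best responses, and $N^2M^{-p}$ for the worst bounded responses. It has order $N^2M^{1-2p}$ if arbitrary linear functionals may replace points. The lower bounds hold even when the inducing points are trained on the responses. We extend the first rate to logistic and probit classification, and give applications to greedy selection and to decoupled approximations.
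\end{abstract}

\section{Introduction}

The variational method of inducing points~\cite{Titsias09} underlies scalable Gaussian process regression~\cite{Hensman13}, classification~\cite{Hensman15} and deep Gaussian processes~\cite{SD17}. With $N$ observations and $M$ inducing points, regression costs $\mathcal{O}(NM^2)$ operations, so one wants the smallest $M$ for which the approximation is close to the posterior. Burt, Rasmussen and van der Wilk~\cite{Burt19,Burt20} found the order of this number for the Gaussian kernel with Gaussian inputs. For Mat\'ern kernels they report a large gap between their bounds, and they expect that the lower bound can be raised significantly~\cite[Section 6]{Burt20}. They also ask about the error that sparsity causes for non-Gaussian likelihoods~\cite{Burt19}. This note closes the gap and answers the second question for binary classification with Mat\'ern kernels.

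Let $\nu>0$ and $s=\nu+d/2$. Let $K$ be a kernel on $\R^d$ whose reproducing kernel Hilbert space (RKHS) $\HK$ is the Sobolev space $H^s(\R^d)$ with an equivalent norm. The Mat\'ern kernel of smoothness $\nu$ is the main example. In the regression model, $f$ is a centered Gaussian process with covariance $K$, and $y_i$ equals $f(\x_i)$ plus independent standard normal noise, $i=1,\dots,N$. Any other noise variance reduces to this one by rescaling $K$ and $\y$. The posterior law of $f$ is denoted by $\mathcal{P}_\y$.

The isometry that sends $K(\x,\cdot)$ to $f(\x)$ assigns a Gaussian variable $\hat g$ to each $g\in\HK$. A choice of \emph{inducing variables} is a finite-dimensional subspace $U\subseteq\HK$. A finite set $Z\subseteq\R^d$ of \emph{inducing points} corresponds to $U_Z={\rm span}\{K(\z,\cdot):\z\in Z\}$. We call a law $\mathcal{Q}$ of $f$ \emph{$U$-sparse} if the conditional law of $f$ given $(\hat g)_{g\in U}$ is the same as under the prior. Let $\KL(U,\y)$ be the infimum of $\KL(\mathcal{Q}\|\mathcal{P}_\y)$ over such laws. This is the gap between the log marginal likelihood and the optimal variational lower bound. We study
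$$
\Delta_M(\y)=\inf_{|Z|\le M}\KL(U_Z,\y),\qquad \Delta^*_M(\y)=\inf_{\dim U\le M}\KL(U,\y).
$$
Both infima are taken after all the data have been seen, so a lower bound on them applies to every way of training the inducing variables.

The inputs $\x_1,\dots,\x_N$ are independent with law $\mu$. Let $k\in(0,d]$ and
$$
p=1+\frac{2\nu}{k}.
$$
Let $\mathcal{A}_0$ be the partition of $\R^d$ into half-open unit lattice cubes. We assume that, for some constant $C_\mu$,
\begin{itemize}
\item[(A1)] $\mu(B(\x,r))\le C_\mu r^k$ for every ball $B(\x,r)$;
\item[(A2)] for $A\in\mathcal{A}_0$ and $r\le1$, the set $A\cap{\rm supp}\,\mu$ can be covered by $C_\mu r^{-k}$ balls of radius $r$;
\item[(A3)] $\sum_{A\in\mathcal{A}_0}\mu(A)^{1/p}<\infty$.
\end{itemize}
With $k=d$ these conditions hold for any bounded density that has a finite moment of order greater than $2\nu$ (for (A3), use H\"older's inequality). This includes uniform and Gaussian inputs. They also hold for a bounded density on a compact $k$-dimensional submanifold.

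Throughout, $\varepsilon\in(0,1)$ is fixed and the integer $M=M(N)$ satisfies
\begin{equation}\label{range}
N^{1/p}\le M\le(1-\varepsilon)N .
\end{equation}
Positive constants $c,C$ may depend on $K,\mu,\varepsilon$ and on the other fixed parameters of a statement, but not on $N$ or $M$. We write $a\asymp b$ for $cb\le a\le Cb$. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $N\to\infty$. Our first result concerns noisy responses.

\begin{theorem}\label{noisy}
Let $y_i=f_0(\x_i)+\zeta_i$, where $\zeta\sim\mathcal{N}(0,\tau^2I)$, $\tau>0$, is independent of the inputs and of $f_0$. For any function $f_0$, w.h.p.
$$
\Delta_M(\y)\ge cNM^{1-p}.
$$
If $f_0$ is a fixed element of $\HK$, or is drawn from the prior independently of the inputs, then w.h.p. $\Delta_M(\y)\asymp NM^{1-p}$.
\end{theorem}
In the last two cases, the divergence therefore vanishes exactly when $M/N^{k/(2\nu)}\to\infty$. Values $M<N^{1/p}$ need no separate treatment, because $\Delta_M$ is nonincreasing in $M$. If $\nu\le k/2$, the divergence cannot vanish unless $M\ge(1-o(1))N$. For the Mat\'ern-$5/2$ kernel this is the case as soon as $k\ge5$.

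\begin{theorem}\label{extreme}
Let $b>0$ be fixed. W.h.p. over the inputs,
\begin{itemize}
\item[(a)] $\min_{\y\in\R^N}\Delta_M(\y)=\Delta_M({\mathbf 0})\asymp N^{1+1/p}M^{-p}$;
\item[(b)] $\sup_{\y\in[-b,b]^N}\Delta_M(\y)\asymp N^2M^{-p}$;
\item[(c)] $\Delta_M^*(\y)\asymp N^2M^{1-2p}$, simultaneously for all $\y\in\R^N$.
\end{itemize}
\end{theorem}
The corresponding critical values of $M$ are
$$
N^{\frac{2k(\nu+k)}{(2\nu+k)^2}},\qquad N^{\frac{2k}{2\nu+k}},\qquad N^{\frac{2k}{4\nu+k}} .
$$
The lower bound of~\cite{Burt20} is valid for all inducing variables and all responses, and its exponent is smaller than $d/(2\nu+d)$. Part (c) shows that the correct exponent in that setting is $2d/(4\nu+d)$. Part (a) shows that points have a strictly larger critical exponent than general functionals, whatever the responses are.

For classification we keep the definition of $\Delta_M$ and change only the likelihood in $\mathcal{P}_\y$.

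\begin{theorem}\label{class}
Let $F$ be the logistic or the standard normal distribution function. Let $f$ be drawn from the prior, independently of the inputs. Given $f$ and the inputs, let $y_i\in\{-1,1\}$ be independent with ${\mathbb P}(y_i=1)=F(f(\x_i))$. Suppose that $N^{1/p}\le M=o(N)$. For every $\delta>0$ there are $c,C$ such that, for all large $N$, with probability at least $1-\delta$,
$$
cNM^{1-p}\le\Delta_M(\y)\le CNM^{1-p}.
$$
\end{theorem}
Here the law of the inducing variables is unrestricted, as in~\cite{Hensman15}, so the theorem measures the error due to sparsity alone. Its lower bound also applies when that law is required to be Gaussian.

Some of the upper bounds have predecessors. For responses drawn from the regression model, and inducing variables chosen without looking at them, the expected divergence is comparable to the trace of the Nystr\"om remainder~\cite{Burt19,Burt20}. Combined with~\cite{SH17}, this gives the upper rate of Theorem~\ref{noisy} in expectation for such responses on a cube. Ridge leverage score sampling, used in~\cite{Burt20}, gives the upper rate in Theorem~\ref{extreme}(b) on a cube up to logarithms. Nieman, Szab\'o and van Zanten~\cite{Nieman22} show that $N^{d/(2\nu+d)}$ spectral inducing variables suffice for the optimal contraction rate, which is a weaker requirement than ours. The preprint~\cite{Spectral26} gives point budgets at a prescribed approximation error for certain kernels built from the Mat\'ern-$5/2$ kernel. To our knowledge, the matching lower bounds for trained inducing variables, the rates (a) and (c), and Theorem~\ref{class} are new.

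Our proof of the upper bounds resembles Takhanov's treatment of the remainder in Mercer's theorem~\cite{Takhanov}. What is left of a kernel after an orthogonal projection in its RKHS inherits the smoothness bounds of the kernel, so the Gagliardo--Nirenberg inequality controls it uniformly. Our estimate of the Nystr\"om remainder differs in two main ways. We work on each cube of a data-dependent partition, and we estimate individual functions in the RKHS of the remainder instead of its diagonal. The Sobolev norm of one function is shared among all the cubes, which makes our bound on the operator norm $M$ times smaller than our bound on the trace. The resulting local estimate is a sampling inequality of the type in~\cite{NWW05}, and the partition is that of Birman and Solomyak~\cite{BS67}. The lower bounds use bump functions, as in Bakhvalov's argument for quadrature~\cite{Bakhvalov}. Lemma~\ref{linear} links these estimates to the divergence.

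\section{Proofs of the main theorems}

We write $\|g\|$ for the norm in $\HK$, $|v|$ for the Euclidean norm, and $\|R\|$ for the operator norm of a matrix. The number of inputs in a set $A$ is $N(A)$. Define $S:\HK\to\R^N$ by $Sg=(g(\x_i))_{i=1}^N$. Then $G=SS^*$ is the kernel matrix, and we denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$. Let $\Pi$ be the orthogonal projection onto $U$, and put
$$
Q=S\Pi S^*,\qquad R=G-Q,\qquad \Gamma=G(I+G)^{-1},\qquad \alpha=(I+G)^{-1}\y=(I-\Gamma)\y .
$$
Since $R=S(I-\Pi)S^*$ and $\Gamma=S(I+S^*S)^{-1}S^*$, for $v\in\R^N$ we have
\begin{equation}\label{var}
v^\top Rv=\sup_{g\perp U,\ \|g\|\le1}\langle v,Sg\rangle^2,\qquad
v^\top\Gamma v=\sup_{g\ne0}\frac{\langle v,Sg\rangle^2}{\|g\|^2+|Sg|^2}.
\end{equation}
For $U=U_Z$, the condition $g\perp U$ means that $g$ vanishes on $Z$. The next formula is Titsias' collapsed bound subtracted from the log marginal likelihood.

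\begin{proposition}[\cite{Titsias09,Matthews16,Burt20}]\label{titsias}
In the regression model,
$$
2\KL(U,\y)=\Big[\Tr R-\log\frac{\det(I+G)}{\det(I+Q)}\Big]+\y^\top\big[(I+Q)^{-1}-(I+G)^{-1}\big]\y .
$$
\end{proposition}

When $\|R\|$ is bounded, this expression is equivalent to one that is linear in $R$.

\begin{lemma}\label{linear}
In the regression model, for all $U$ and $\y$,
$$
\tfrac12\Tr(R\Gamma)+\alpha^\top R\alpha\le2\KL(U,\y)\le\Tr(R\Gamma)+(1+\|R\|)\,\alpha^\top R\alpha .
$$
\end{lemma}
\begin{proof}
Let $G_t=Q+tR$. Differentiating $\log\det(I+G_t)$ shows that the first bracket in Proposition~\ref{titsias} equals
$$
\int_0^1\Tr\big(R\,[I-(I+G_t)^{-1}]\big)\,dt .
$$
We have $tG\preceq G_t\preceq G$, and inversion reverses the order of positive definite matrices. Hence
$$
t\Gamma\preceq tG(I+tG)^{-1}\preceq I-(I+G_t)^{-1}\preceq\Gamma ,
$$
and the integral lies between $\frac12\Tr(R\Gamma)$ and $\Tr(R\Gamma)$. By two applications of the resolvent identity, the second term in Proposition~\ref{titsias} equals
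$$
\alpha^\top R\alpha+\alpha^\top R(I+Q)^{-1}R\alpha .
$$
It remains to use $0\preceq R(I+Q)^{-1}R\preceq\|R\|R$.
\end{proof}

We now bound $R$ from above. For a cube $A$ with side $h_A$, put $w(A)=N(A)h_A^{2\nu}$. We say that $Z$ \emph{fills} $A$ if each point of $A$ is within $\theta h_A$ of $Z\cap A$. The constant $\theta=\theta(d,\nu)\in(0,1)$ is fixed in the next proof.

\begin{lemma}\label{GN}
Let $\mathcal{A}$ be a family of disjoint cubes that covers the inputs. Suppose that each of these cubes is filled by $Z$ or has side $1$. Then, for $U=U_Z$,
$$
\|R\|\le C\max_{A\in\mathcal{A}}w(A),\qquad R_{ii}\le Ch_A^{2\nu}\ \ \text{if }\x_i\in A,\qquad \Tr R\le C\sum_{A\in\mathcal{A}}w(A).
$$
\end{lemma}
\begin{proof}
For integer $s$ let $|g|_{s,A}^2=\sum_{|\beta|=s}\int_A|\partial^\beta g|^2$. For other $s$ let
$$
|g|_{s,A}^2=\sum_{|\beta|=\lfloor s\rfloor}\int_A\int_A\frac{|\partial^\beta g(\x)-\partial^\beta g(\x')|^2}{|\x-\x'|^{d+2(s-\lfloor s\rfloor)}}\,d\x\,d\x' .
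$$
Put $E_A(g)=\|g\|_{L_2(A)}^2+|g|^2_{s,A}$. The cubes are disjoint, so $\sum_AE_A(g)\le C\|g\|^2$.

Fix $0<\gamma<\min(\nu,1)$. On the unit cube $A_1$, the Gagliardo--Nirenberg inequality~\cite{Nirenberg,BM19} in its additive form gives
\begin{equation}\label{gn}
\|u\|_{C^\gamma(A_1)}\le C_0\big(\|u\|_{L_2(A_1)}+|u|_{s,A_1}\big).
\end{equation}
Choose $\theta$ with $C_0\theta^\gamma\le\frac12$. If $u$ vanishes on a set that fills $A_1$, then
$$
\|u\|_{L_\infty(A_1)}\le\theta^\gamma\|u\|_{C^\gamma(A_1)}\le\tfrac12\|u\|_{L_\infty(A_1)}+\tfrac12|u|_{s,A_1},
$$
so $\|u\|_{L_\infty(A_1)}\le|u|_{s,A_1}$. Rescaling $A$ to $A_1$ multiplies the squared seminorm by $h_A^{2s-d}=h_A^{2\nu}$. Thus every $g$ that vanishes on $Z$ satisfies
$$
\sup_Ag^2\le Ch_A^{2\nu}E_A(g)
$$
on each filled cube. On a cube of side $1$ the same bound follows directly from~\eqref{gn}. By~\eqref{var}, this proves the bounds on $R_{ii}$ and $\Tr R$. Summing over the inputs gives
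$$
|Sg|^2\le C\sum_Aw(A)E_A(g)\le C\max_Aw(A)\,\|g\|^2,
$$
which is the bound on $\|R\|$.
\end{proof}

\begin{lemma}\label{upper}
W.h.p., for every real $m>0$ there is a set $Z_m$ of at most $m$ points, depending only on the inputs, whose remainder satisfies
\begin{equation}\label{Rupper}
\|R\|\le CNm^{-p},\qquad \Tr R\le CNm^{1-p}.
\end{equation}
On the same event, $\lambda_i\le CNi^{-p}$ for all $i$, and $\Tr\Gamma\le C_1N^{1/p}$ for a constant $C_1$.
\end{lemma}
\begin{proof}
Let $D=\sum_{A\in\mathcal{A}_0}N(A)^{1/p}$. For each $A$, the quantity $\E|(N(A)/N)^{1/p}-\mu(A)^{1/p}|$ tends to zero, and it is at most $2\mu(A)^{1/p}$ by Jensen's inequality. By (A3) and dominated convergence, $D\le CN^{1/p}$ w.h.p.

Given $t>0$, start from $\mathcal{A}_0$ and keep splitting any cube with $w(A)>t$ into $2^d$ equal cubes. The process stops because $w(A)\le Nh_A^{2\nu}$. Fix $A_0\in\mathcal{A}_0$ and consider its subcubes of side $2^{-j}$ that get split. There are at most $C2^{jk}$ of them by (A2), and each contains more than $t2^{2j\nu}$ inputs. So the number of splits inside $A_0$ is at most
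$$
\sum_{j\ge0}\min\Big(C2^{jk},\ \frac{N(A_0)}{t}\,2^{-2j\nu}\Big)\le C\Big(\frac{N(A_0)}{t}\Big)^{1/p}.
$$
The final partition therefore has at most $CDt^{-1/p}$ cubes of side less than $1$. Fill each of them with a grid of a fixed number of points. This uses at most $C_2Dt^{-1/p}$ points in total.

Every final cube has $w(A)\le t$, and an unsplit unit cube has $w(A)=N(A)\le t\,(N(A)/t)^{1/p}$. Lemma~\ref{GN} gives $\|R\|\le Ct$ and $\Tr R\le CDt^{1-1/p}$. The choice $t=(C_2D/m)^p$ proves~\eqref{Rupper}.

For $m=i/2$ the rank of $Q$ is less than $i$, so $\lambda_i\le\|R\|\le CNi^{-p}$. Finally, $\Tr\Gamma\le\sum_i\min(1,\lambda_i)\le C_1N^{1/p}$.
\end{proof}

For the lower bounds we find more separated groups of inputs than $M$ points can reach. Put $H=N^{-1/(kp)}$. Then $H^{-2\nu}=NH^k=N^{1-1/p}$, and $M^{-1/k}\le H$ by~\eqref{range}.

\begin{lemma}\label{balls}
Fix an integer $\Lambda\ge1$. W.h.p. there are a number $h\in[cM^{-1/k},M^{-1/k}]$ and points $\ba_1,\dots,\ba_J$ at mutual distances at least $3h$, such that
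$$
\min(\Lambda M,\varepsilon N/2)\le J-M\le CM
$$
and, for every $j$,
$$
N(B(\ba_j,h/2))\ge cN/M,\qquad N(B(\ba_j,2H))\le CN^{1-1/p}.
$$
If $M=o(N)$, the balls $B(\ba_j,h)$ lie in a bounded set that depends only on $\mu$.
\end{lemma}
\begin{proof}
A ball of radius $2H$ that contains an input $\x_i$ is contained in $B(\x_i,4H)$. Given $\x_i$, the number of other inputs in the latter ball is binomial with mean at most $CN^{1-1/p}$, by (A1). Chernoff's inequality and a union bound over $i$ show that w.h.p. every ball of radius $2H$ contains at most $CN^{1-1/p}$ inputs. For the other claims we distinguish two cases, separated by a small constant $c_1$ chosen below.

\emph{Case $M\le c_1N$.} Fix $A_0\in\mathcal{A}_0$ with $\mu(A_0)>0$. For $h\le1$, cover $A_0\cap{\rm supp}\,\mu$ by $Ch^{-k}$ balls of radius $h/2$. Call such a ball $B$ heavy if $\mu(B\cap A_0)\ge c_2h^k$. For small $c_2$, the union of the heavy balls has mass at least $\mu(A_0)/2$. Take a maximal family of heavy balls with $3h$-separated centers. The balls of radius $4h$ with the same centers cover all heavy balls. By (A1), the family has at least $c_3h^{-k}$ members.

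Set $h=c_4M^{-1/k}$, where $c_4\le1$ is so small that $c_3h^{-k}\ge2(\Lambda+1)M$. The number of inputs in each member is binomial with mean at least $c_2c_4^kN/M$. Choose $c_1$ so that this lower bound is at least $16$. By Chebyshev's inequality, each count reaches half of its mean with probability at least $3/4$. These events are pairwise nonpositively correlated, because multinomial counts are negatively associated~\cite{JP83}. By Chebyshev's inequality again, at least half of them occur with probability $1-\mathcal{O}(1/M)$. We keep $J=(\Lambda+1)M$ of the corresponding centers.

\emph{Case $M>c_1N$.} Let $h=c_5N^{-1/k}$ with $c_5\le1$. Call an input isolated if no other input is within $3h$ of it. By (A1), for small $c_5$ each input is isolated with probability at least $1-\varepsilon/4$. Moving one input changes the number of isolated inputs by at most a constant, since a ball of radius $3h$ contains a bounded number of $3h$-separated points. By the Efron--Stein inequality, this number has variance $\mathcal{O}(N)$. So w.h.p. at least $(1-\varepsilon/2)N\ge M+\varepsilon N/2$ inputs are isolated. We take them as the centers. Then $J\le N\le M/c_1$, and each $B(\ba_j,h/2)$ contains $1\ge c_1N/M$ input.
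\end{proof}

\begin{lemma}\label{lower}
On the event of Lemma~\ref{balls}, for large $N$, there are unit vectors $e_1,\dots,e_J\in\R^N$, depending only on the inputs, with the following properties. The vector $e_j$ is supported on $\{i:\x_i\in B(\ba_j,h)\}$, its entries lie in $[0,C\sqrt{M/N}]$, and
\begin{equation}\label{alias}
e_j^\top\Gamma e_j\ge cN^{1/p}/M .
\end{equation}
For every finite $Z$ there is a set $\mathcal{J}$ of at least $J-|Z|$ indices such that
\begin{equation}\label{Rlower}
R\succeq cNM^{-p}\sum_{j\in\mathcal{J}}e_je_j^\top .
\end{equation}
\end{lemma}
\begin{proof}
Fix a smooth $\phi:\R^d\to[0,1]$ that equals $1$ on $B({\mathbf 0},1/2)$ and is supported in $B({\mathbf 0},1)$. Put $\phi_j(\x)=\phi((\x-\ba_j)/h)$, $v_j=S\phi_j$ and $e_j=v_j/|v_j|$. Lemma~\ref{balls} gives $|v_j|^2\ge cN/M$, which implies the bound on the entries.

Let $g=\sum_jt_j\phi_j$, and let $l\ge s$ be an integer. The supports are disjoint, so $\|g\|^2_{L_2}\le Ch^d|t|^2$ and $\|g\|_{H^l}^2\le Ch^{d-2l}|t|^2$. The interpolation inequality $\|g\|_{H^s}\le C\|g\|_{L_2}^{1-s/l}\|g\|_{H^l}^{s/l}$ yields
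\begin{equation}\label{bessel}
\Big\|\sum_jt_j\phi_j\Big\|^2\le Ch^{-2\nu}|t|^2 .
\end{equation}
Let $\mathcal{J}$ be the set of those $j$ for which $B(\ba_j,h)$ misses $Z$. The balls are disjoint, so $|\mathcal{J}|\ge J-|Z|$. For $v\in\R^N$, the function $\sum_{j\in\mathcal{J}}\langle v,v_j\rangle\phi_j$ vanishes on $Z$. Using it in~\eqref{var}, together with~\eqref{bessel}, we get
$$
v^\top Rv\ge ch^{2\nu}\sum_{j\in\mathcal{J}}\langle v,v_j\rangle^2\ge cM^{1-p}\,\frac NM\sum_{j\in\mathcal{J}}\langle v,e_j\rangle^2 .
$$
This is~\eqref{Rlower}.

For~\eqref{alias}, take the wider bump $\psi(\x)=\phi((\x-\ba_j)/(2H))$. It equals $1$ on $B(\ba_j,h)$, and the entries of $v_j$ lie in $[0,1]$. Hence $\langle v_j,S\psi\rangle\ge|v_j|^2$, and $\langle e_j,S\psi\rangle^2\ge cN/M$. By~\eqref{bessel} for a single bump of radius $2H$, and by Lemma~\ref{balls}, we have $\|\psi\|^2+|S\psi|^2\le CN^{1-1/p}$. The second formula in~\eqref{var} now gives~\eqref{alias}.
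\end{proof}

The vectors $e_j$ are orthonormal. Put $L=J-M$, so that $L\asymp M$, and define
$$
\Phi(v)=\min_{|\mathcal{J}|=L}\Big(\sum_{j\in\mathcal{J}}\langle e_j,v\rangle^2\Big)^{1/2}.
$$
This function is $1$-Lipschitz and does not depend on $Z$. By~\eqref{Rlower},
\begin{equation}\label{Phi}
v^\top Rv\ge cNM^{-p}\,\Phi(v)^2\qquad\text{for all }v\in\R^N\text{ and all }Z\text{ with }|Z|\le M .
\end{equation}
In the next two proofs we take $\Lambda\ge16C_1$ and condition on inputs for which Lemmas~\ref{upper} and~\ref{balls} hold. Since $N^{1/p}\le M$ and $N^{1/p}=o(N)$, for large $N$ we have
\begin{equation}\label{room}
\Tr\Gamma\le L/16 .
\end{equation}
Also $NM^{-p}\le1$, so the set $Z_M$ of Lemma~\ref{upper} has $\|R\|\le C$.

\begin{proof}[Proof of Theorem~\ref{noisy}.]
For the lower bound, condition on $f_0$. We have $\sum_je_j^\top\Gamma e_j\le\Tr\Gamma$. By~\eqref{room}, all but at most $L/8$ indices satisfy $e_j^\top\Gamma e_j\le\frac12$, and hence $|(I-\Gamma)e_j|\ge\frac12$. For each of these indices, $\langle e_j,\alpha\rangle=\langle(I-\Gamma)e_j,\y\rangle$ is Gaussian with variance at least $\tau^2/4$. Whatever its mean,
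$$
{\mathbb P}(|\langle e_j,\alpha\rangle|\le\kappa)\le2\kappa/\tau .
$$
Since $J\le CL$, we can fix $\kappa>0$ with $2\kappa J/\tau\le L/16$. By Markov's inequality, with probability at least $3/4$, at most $L/4$ of these indices have $|\langle e_j,\alpha\rangle|\le\kappa$. In that case every set of $L$ indices contains at least $L/2$ indices with $|\langle e_j,\alpha\rangle|>\kappa$. So the median of $\Phi(\alpha)$ is at least $\kappa\sqrt{L/2}$.

The variable $\Phi(\alpha)$ is a $1$-Lipschitz function of $\zeta$. By Gaussian concentration, $\Phi(\alpha)\ge\kappa\sqrt{L/8}$ with probability at least $1-e^{-cL}$. On this event, Lemma~\ref{linear} and~\eqref{Phi} give $\KL(U_Z,\y)\ge cNM^{1-p}$ for all $Z$ with $|Z|\le M$ at once.

For the upper bound take $Z=Z_M$. Then $\Tr(R\Gamma)\le\Tr R\le CNM^{1-p}$. With $v=(f_0(\x_i))_{i=1}^N$,
$$
\alpha^\top R\alpha\le2\|R\|\,|(I+G)^{-1}v|^2+2|R^{1/2}(I-\Gamma)\zeta|^2 .
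$$
The squared norm of a centered Gaussian vector with covariance $\Sigma$ has mean $\Tr\Sigma$ and variance at most $2\|\Sigma\|\Tr\Sigma$. The vector $R^{1/2}(I-\Gamma)\zeta$ has covariance at most $\tau^2R$. By~\eqref{Rupper} and Chebyshev's inequality, the last term is at most $CNM^{1-p}$ with probability $1-\mathcal{O}(1/M)$.

If $f_0\in\HK$, then $|(I+G)^{-1}v|\le\|f_0\|$, because $\|(I+G)^{-1}S\|\le1$. If $f_0$ is drawn from the prior, then $(I+G)^{-1}v$ has covariance $G(I+G)^{-2}\preceq\Gamma$, and its squared norm is at most $CM$ w.h.p. In both cases $\alpha^\top R\alpha\le CNM^{1-p}$ w.h.p., and Lemma~\ref{linear} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{extreme}.]
(a) The quadratic form in Proposition~\ref{titsias} is nonnegative, so the minimum is attained at $\y={\mathbf 0}$. By Lemma~\ref{linear}, $\KL(U,{\mathbf 0})\asymp\Tr(R\Gamma)$. For $Z_M$ we have
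$$
\Tr(R\Gamma)\le\|R\|\Tr\Gamma\le CN^{1+1/p}M^{-p}.
$$
For any $Z$ with $|Z|\le M$, the bounds~\eqref{Rlower} and~\eqref{alias} give
$$
\Tr(R\Gamma)\ge cNM^{-p}\cdot L\cdot N^{1/p}/M\ge cN^{1+1/p}M^{-p}.
$$

(b) We have $|\alpha|^2\le|\y|^2\le b^2N$ and $\Tr\Gamma\le N$. For $Z_M$, Lemma~\ref{linear} therefore bounds the divergence by $CN\|R\|\le CN^2M^{-p}$.

For the lower bound, let $v=\sum_j\sigma_je_j$ with signs $\sigma_j=\pm1$. The average of $|\Gamma v|^2$ over all choices of signs is $\sum_j|\Gamma e_j|^2\le\Tr\Gamma$. By~\eqref{room}, some choice has $|\Gamma v|^2\le L/16$. Then at most $L/4$ indices have $|\langle e_j,\Gamma v\rangle|>\frac12$, and all the others have $|\langle e_j,(I-\Gamma)v\rangle|\ge\frac12$. Thus $\Phi((I-\Gamma)v)^2\ge3L/16$. The vectors $e_j$ have disjoint supports, so $\y=c\sqrt{N/M}\,v$ lies in $[-b,b]^N$ for small $c$. For this $\y$ we have $\Phi(\alpha)^2\ge cN$. Lemma~\ref{linear} and~\eqref{Phi} give $\Delta_M(\y)\ge cN^2M^{-p}$.

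(c) We have $\Tr(R\Gamma)=\Tr((I-\Pi)S^*\Gamma S)$, and the nonzero eigenvalues of $S^*\Gamma S$ are $\lambda_i^2/(1+\lambda_i)$. If $\dim U\le M$, then Ky Fan's principle and Lemma~\ref{linear} give
$$
\KL(U,\y)\ge\frac14\sum_{i>M}\frac{\lambda_i^2}{1+\lambda_i}.
$$
Up to a constant factor, this is the eigenvalue bound used in~\cite[Section 6]{Burt20}. With $Z=\emptyset$, inequality~\eqref{Rlower} shows that $\lambda_J\ge cNM^{-p}$. Since $NM^{-p}\le1$, the terms with $M<i\le J$ add up to at least $cN^2M^{1-2p}$.

For the upper bound, let $U$ be spanned by $S^*\alpha$ and the first $M-1$ eigenvectors of $S^*\Gamma S$. Then $\alpha^\top R\alpha=\|(I-\Pi)S^*\alpha\|^2=0$. By Lemma~\ref{upper}, $\Tr(R\Gamma)\le\sum_{i\ge M}\lambda_i^2\le CN^2M^{1-2p}$, and Lemma~\ref{linear} applies.
\end{proof}

Proposition~\ref{titsias} is not available for classification. In its place we use the Brascamp--Lieb inequality~\cite{BL76}: for a probability density proportional to $e^{-W}$ with $\nabla^2W\succ0$, and a smooth square-integrable function $u$,
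$$
{\rm Var}(u)\le\E\big[\nabla u^\top(\nabla^2W)^{-1}\nabla u\big].
$$
Write $f_X=(f(\x_i))_{i=1}^N$.

\begin{lemma}\label{logconcave}
Let $V:\R^N\to[0,\infty)$ be smooth with $0\preceq\nabla^2V\preceq I$. Let $\mathcal{P}$ have density proportional to $e^{-V(f_X)}$ with respect to the prior. Put $\xi=-\nabla V(f_X)$ and $\alpha=\E_{\mathcal{P}}\xi$. Then
$$
\E_{\mathcal{P}}|\xi-\alpha|^2\le\Tr\Gamma,\qquad\text{and}\qquad \KL(\mathcal{Q}\|\mathcal{P})\ge\tfrac12\alpha^\top R\alpha
$$
for every $U$-sparse $\mathcal{Q}$.
\end{lemma}
For $V(v)=|\y-v|^2/2$, this definition of $\alpha$ agrees with the earlier one.
\begin{proof}
Let $\mathcal{E}=U+{\rm range}(S^*)$, a finite-dimensional subspace of $\HK$. Define the random vector $\omega\in\mathcal{E}$ by $\langle g,\omega\rangle=\hat g$ for $g\in\mathcal{E}$. It is standard Gaussian under the prior, and $f_X=S\omega$. Under $\mathcal{P}$ its density is proportional to $e^{-W}$, where $W(\omega)=\|\omega\|^2/2+V(S\omega)$.

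Let $T=\nabla^2V(S\omega)$. Then $\nabla^2W=I+S^*TS$, and the Jacobian of $\xi$ is $-TS$. Apply the Brascamp--Lieb inequality to each coordinate of $\xi$ and use $T^2\preceq T\preceq I$:
\begin{align*}
\E_{\mathcal{P}}|\xi-\alpha|^2&\le\E_{\mathcal{P}}\Tr\big[(I+S^*TS)^{-1}S^*T^2S\big]\le\E_{\mathcal{P}}\Tr\big[(I+S^*TS)^{-1}S^*TS\big]\\
&\le\Tr\big[(I+S^*S)^{-1}S^*S\big]=\Tr\Gamma .
\end{align*}

Integration by parts gives $\E_{\mathcal{P}}\nabla W=0$, that is, $\E_{\mathcal{P}}\omega=S^*\alpha$. Let $g=(I-\Pi)S^*\alpha$. Then $\E_{\mathcal{P}}\hat g=\|g\|^2=\alpha^\top R\alpha$. Adding a linear function to $W$ does not change its Hessian, so $\hat g$ has variance at most $\|g\|^2$ under every such tilt of $\mathcal{P}$. Taylor's formula for the cumulant generating function gives
$$
\log\E_{\mathcal{P}}e^{-\hat g}\le-\|g\|^2+\tfrac12\|g\|^2 .
$$
Since $g\perp U$, the variable $\hat g$ has law $\mathcal{N}(0,\|g\|^2)$ under $\mathcal{Q}$. By the Donsker--Varadhan inequality,
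$$
\KL(\mathcal{Q}\|\mathcal{P})\ge-\E_{\mathcal{Q}}\hat g-\log\E_{\mathcal{P}}e^{-\hat g}\ge\tfrac12\|g\|^2 .
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{class}.]
We condition on inputs for which Lemmas~\ref{upper} and~\ref{balls} hold, with $\Lambda$ chosen below. Let $V(v)=-\sum_i\log F(y_iv_i)$. For both links, $0\le-(\log F)''\le1$, so Lemma~\ref{logconcave} applies to $\mathcal{P}_\y$. Under the joint law of $(f,\y)$, the coordinates of $\xi=-\nabla V(f_X)$ are independent and centered given $f$. With $t=f(\x_i)$, their variances are
\begin{equation}\label{fisher}
\E[\xi_i^2\mid f]=\frac{F'(t)^2}{F(t)F(-t)}=\E[\partial_i^2V(f_X)\mid f]\le1 .
\end{equation}

For the upper bound take $Z=Z_M$. Write $f_X=v+r$, where $v$ is the prior conditional mean of $f_X$ given $f|_Z$. Under the prior, $r\sim\mathcal{N}(0,R)$ is independent of $f|_Z$. Let $\mathcal{Q}$ be the $U_Z$-sparse law under which $f|_Z$ has its posterior distribution. With an independent $r'\sim\mathcal{N}(0,R)$, we have $d\mathcal{P}_\y/d\mathcal{Q}=e^{-V(v+r)}/\E_{r'}e^{-V(v+r')}$. Therefore
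$$
\KL(\mathcal{Q}\|\mathcal{P}_\y)=\E\big[\E_{r'}V(v+r')+\log\E_{r'}e^{-V(v+r')}\,\big|\,\y\big].
$$
The inequalities $0\le V(v+r')-V(v)-\langle\nabla V(v),r'\rangle\le|r'|^2/2$ give
$$
\KL(\mathcal{Q}\|\mathcal{P}_\y)\le\tfrac12\Tr R+\tfrac12\E\big[\nabla V(v)^\top R\,\nabla V(v)\,\big|\,\y\big].
$$
Now average over $\y$. We have $|\nabla V(v)+\xi|\le|r|$ and $\E|r|^2=\Tr R$, while $\E\,\xi^\top R\xi\le\Tr R$ by~\eqref{fisher}. Hence
$$
\E\KL(\mathcal{Q}\|\mathcal{P}_\y)\le\big(\tfrac32+\|R\|\big)\Tr R\le CNM^{1-p}.
$$
By Markov's inequality, the upper bound fails with probability at most $\delta/5$.

For the lower bound, note that $\E(f(\x)-f(\x'))^2\le C|\x-\x'|^{2\gamma}$ by~\eqref{gn}, so we may take $f$ continuous. Choose $b$ such that, with probability at least $1-\delta/5$, we have $|f|\le b$ on the bounded set of Lemma~\ref{balls}. Condition on such an $f$. The coordinates of $\xi$ on the supports of the $e_j$ are then uniformly bounded, and their variances are bounded below by~\eqref{fisher}. So the variables $\langle e_j,\xi\rangle$ are independent, with second moments at least $c$ and fourth moments at most $C$. By the Paley--Zygmund inequality, there are $\kappa,q>0$, depending only on $b$ and $F$, with
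$$
{\mathbb P}\big(|\langle e_j,\xi\rangle|\ge2\kappa\,\big|\,f\big)\ge q .
$$
Since $M=o(N)$, we have $J\ge\Lambda M$ for large $N$. Thus, w.h.p. given $f$, at least $q\Lambda M/2$ indices satisfy $|\langle e_j,\xi\rangle|\ge2\kappa$.

Given $\y$, the process $f$ has law $\mathcal{P}_\y$. So Lemma~\ref{logconcave} gives $\E|\xi-\alpha|^2\le C_1M$ under the joint law. With probability at least $1-\delta/5$, at most $5C_1M/(\delta\kappa^2)$ indices then have $|\langle e_j,\xi-\alpha\rangle|>\kappa$. Choose $\Lambda$ with
$$
q\Lambda/2\ge2+5C_1/(\delta\kappa^2).
$$
On the intersection of these events, at least $2M$ indices satisfy $|\langle e_j,\alpha\rangle|\ge\kappa$, so $\Phi(\alpha)^2\ge\kappa^2M$. Lemma~\ref{logconcave} and~\eqref{Phi} give $\Delta_M(\y)\ge cNM^{1-p}$. The total probability of failure is at most $3\delta/5+o(1)$.
\end{proof}

\section{Applications}

{\bf Greedy selection of inducing points.} A common rule, recommended in~\cite{Burt20} on empirical grounds, starts from $Z=\emptyset$ and repeatedly adds an input $\x_i$ with the largest current $R_{ii}$. Its uniform convergence and the even spread of its points are known in kernel interpolation~\cite{SH17,WSH21}. Together with our lower bounds, those arguments show that training the points can improve on this rule by at most a constant factor in the following setting.

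\begin{theorem}
Let $\mu$ have a density on $[0,1]^d$ that is bounded above and away from zero. Let $M\ge N^{1/p}$ and $M\log N=o(N)$. Then the first $M$ greedy points attain the upper bounds of Theorem~\ref{noisy}, Theorem~\ref{extreme}(a),(b) and Theorem~\ref{class}.
\end{theorem}
\begin{proof}
Those upper bounds used only that $Z_M$ depends on the inputs alone and satisfies~\eqref{Rupper}. We check~\eqref{Rupper} for the greedy set $Z$.

Filling all dyadic cubes of one side length in Lemma~\ref{GN} shows that the Kolmogorov $m$-width of $\{K(\x_i,\cdot)\}_{i=1}^N$ in $\HK$ is at most $Cm^{-\nu/d}$. By~\cite[Corollary 3.3]{DPW13}, if a compact subset of the unit ball of a Hilbert space has $m$-widths at most $Cm^{-a}$ for all $m\ge1$, then its largest distance from the span of the first $m$ greedily chosen elements is at most $C'm^{-a}$, where $C'$ depends only on $C$ and $a$. Hence $R_{ii}\le CM^{-2\nu/d}$ for all $i$, which gives the bound on $\Tr R$.

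A single bump in~\eqref{var} shows that $R_{ii}\ge c\min(1,{\rm dist}(\x_i,Z))^{2\nu}$. So every input is within $CM^{-1/d}$ of $Z$. Divide $[0,1]^d$ into $\lceil M^{1/d}\rceil^d$ equal cubes. By Chernoff's inequality, w.h.p. each of them contains between $1$ and $CN/M$ inputs. Then every point of $[0,1]^d$ is within $CM^{-1/d}$ of $Z$. Consequently $Z$ fills all dyadic subcubes of a suitable side $h\asymp M^{-1/d}$, and each of these has $w(A)\le CNM^{-p}$. Lemma~\ref{GN} gives the bound on $\|R\|$.
\end{proof}

{\bf Decoupled approximations.} The methods of~\cite{CB17,Salimbeni18} use one set of points for the mean and another for the covariance. Suppose that all $N$ inputs are used for the mean in the regression model, so that it can be exact. The remaining divergence comes from the covariance alone, and its optimal value with $M$ points is $\Delta_M({\mathbf 0})$ for every $\y$. By Theorems~\ref{noisy} and~\ref{extreme}(a), for data generated by the model, decoupling divides the optimal divergence by a factor of order $M/N^{1/p}$. For the Mat\'ern-$5/2$ kernel in dimension $k=5$, the standard method needs $M\ge(1-o(1))N$ for the divergence to vanish, while the decoupled one needs only $M/N^{3/4}\to\infty$. For the same kernel with $k\ge9$, even the decoupled method needs $M\ge(1-o(1))N$.

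{\bf Other methods and other distances.} The proof of Lemma~\ref{logconcave} uses sparsity only through $\E_{\mathcal{Q}}\hat g=0$. So the lower bounds of Theorems~\ref{noisy}, \ref{extreme}(b) and~\ref{class} hold for every approximation whose mean function lies in $U_Z$. This includes power expectation propagation~\cite{Bui17} and the enlarged variational family of~\cite{Titsias25}.

For a $U$-sparse $\mathcal{Q}$, the same proof shows that $\hat g/\|g\|$ is standard normal under $\mathcal{Q}$, and has mean $\|g\|$ and variance at most $1$ under $\mathcal{P}_\y$. By Chebyshev's inequality, the total variation distance between the two laws is at least $1-8/(\alpha^\top R\alpha)$. In the settings of Theorems~\ref{noisy} and~\ref{class}, it therefore tends to $1$ in probability when $M=o(N^{k/(2\nu)})$, uniformly over all sparse laws with $M$ inducing points. These statements concern the law of the whole process. Accurate estimation of the regression function can be achieved with fewer inducing variables~\cite{Nieman22}.

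\begin{thebibliography}{99}

\bibitem{Bakhvalov} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{Vestnik Moskov. Univ.} 4 (1959), 3--18.

\bibitem{BS67} M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik} 73 (1967), 331--355.

\bibitem{BL76} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976), 366--389.

\bibitem{BM19} H.~Brezis and P.~Mironescu. Where Sobolev interacts with Gagliardo--Nirenberg. \emph{J. Funct. Anal.} 277 (2019), 2839--2864.

\bibitem{Bui17} T.~D. Bui, J.~Yan and R.~E. Turner. A unifying framework for Gaussian process pseudo-point approximations using power expectation propagation. \emph{J. Mach. Learn. Res.} 18 (2017).

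\bibitem{Burt19} D.~R. Burt, C.~E. Rasmussen and M.~van der Wilk. Rates of convergence for sparse variational Gaussian process regression. In \emph{ICML} (2019). arXiv:1903.03571.

\bibitem{Burt20} D.~R. Burt, C.~E. Rasmussen and M.~van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. \emph{J. Mach. Learn. Res.} 21 (2020). arXiv:2008.00323.

\bibitem{CB17} C.-A. Cheng and B.~Boots. Variational inference for Gaussian process models with linear complexity. In \emph{NeurIPS} (2017).

\bibitem{DPW13} R.~DeVore, G.~Petrova and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37 (2013), 455--466.

\bibitem{Hensman13} J.~Hensman, N.~Fusi and N.~D. Lawrence. Gaussian processes for big data. In \emph{UAI} (2013).

\bibitem{Hensman15} J.~Hensman, A.~G. de~G. Matthews, M.~Filippone and Z.~Ghahramani. MCMC for variationally sparse Gaussian processes. In \emph{NeurIPS} (2015).

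\bibitem{JP83} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11 (1983), 286--295.

\bibitem{Matthews16} A.~G. de~G. Matthews, J.~Hensman, R.~E. Turner and Z.~Ghahramani. On sparse variational methods and the Kullback--Leibler divergence between stochastic processes. In \emph{AISTATS} (2016).

\bibitem{NWW05} F.~J. Narcowich, J.~D. Ward and H.~Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.} 74 (2005), 743--763.

\bibitem{Nieman22} D.~Nieman, B.~Szab\'o and H.~van Zanten. Contraction rates for sparse variational approximations in Gaussian process regression. \emph{J. Mach. Learn. Res.} 23 (2022). arXiv:2109.10755.

\bibitem{Nirenberg} L.~Nirenberg. On elliptic partial differential equations. \emph{Ann. Scuola Norm. Sup. Pisa} 13 (1959), 115--162.

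\bibitem{Salimbeni18} H.~Salimbeni, C.-A. Cheng, B.~Boots and M.~Deisenroth. Orthogonally decoupled variational Gaussian processes. In \emph{NeurIPS} (2018).

\bibitem{SD17} H.~Salimbeni and M.~Deisenroth. Doubly stochastic variational inference for deep Gaussian processes. In \emph{NeurIPS} (2017).

\bibitem{SH17} G.~Santin and B.~Haasdonk. Convergence rate of the data-independent $P$-greedy algorithm in kernel-based approximation. \emph{Dolomites Res. Notes Approx.} 10 (2017), 68--78.

\bibitem{Spectral26} Spectral and directional approximation in sparse variational Gaussian processes. Preprint (2026). arXiv:2612.24419.

\bibitem{Takhanov} R.~Takhanov. On the speed of uniform convergence in Mercer's theorem. arXiv preprint (2022); \emph{J. Math. Anal. Appl.} 518 (2023).

\bibitem{Titsias09} M.~K. Titsias. Variational learning of inducing variables in sparse Gaussian processes. In \emph{AISTATS} (2009).

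\bibitem{Titsias25} M.~K. Titsias. New bounds for sparse variational Gaussian processes. Preprint (2025). arXiv:2502.08730.

\bibitem{WSH21} T.~Wenzel, G.~Santin and B.~Haasdonk. A novel class of stabilized greedy kernel approximation algorithms: convergence, stability and uniform point distribution. \emph{J. Approx. Theory} 262 (2021).

\end{thebibliography}

\end{document}
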